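\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,bm}
\usepackage[authoryear]{natbib}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Normal}{\mathrm{Normal}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf The price of passing on only the estimate\\ in repeated transfer learning}
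\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many transfer learning (TL) methods receive a point estimate from a source task and correct it using the residuals of a target task. We ask whether this remains efficient when each target becomes the source for the next. We study a chain of $p$-dimensional normal-means problems in which consecutive mean vectors differ in at most $q$ entries and are otherwise unrestricted. If each task passes on a posterior distribution, the average risk can be kept at order $q\log(\ee p/q)$, as if the previous mean were known. If each task passes on only its estimate, we prove that the optimal risk is $p^{1/3}q^{2/3}$ up to logarithmic factors. The lower bound covers every measurable correction rule, and places no limit on precision or computation. For rules that treat the coordinates symmetrically, which include the posterior mean under any exchangeable shrinkage prior, the optimal risk is $\sqrt{pq}$ up to logarithmic factors. Thus carrying uncertainty between tasks improves on all such fine-tuning by a polynomial factor. The proofs rest on an entropy inequality which shows that an accurate estimate can retain little information about the data used to update it.
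\end{abstract}

\section{Introduction}\label{s:intro}

A fitted model is often the only thing that one analysis hands to the next. The original data may be private or too large to keep, so the next analyst starts from the published parameter values and adjusts them to a small new sample. The adjusted model is then published and adjusted again. Most of the statistical theory of TL describes one step of this process, in which the source is abundant.

Our starting point is the work of \cite{abba}. They leave the source mean unstructured, assume that it differs from the target mean in $q$ of $p$ entries, and add a horseshoe estimate of the difference to the source estimate. With an abundant source the risk is of order $q\log(p/q)$, and no source data are needed beyond the estimate. Their simulations also indicate that a shrunken source estimate can be a worse input than the noisier sample mean. These two findings conflict once the procedure is used twice, because its own output is a shrunken estimate. It is natural to ask whether a better prior would remove the conflict, or whether a point estimate is simply not enough.

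We show that it is not enough, and we determine how much is lost. The table gives the optimal average risk along a chain of tasks. The two middle rows are our main results, and each is a pair of upper and lower bounds that agree up to logarithmic factors.
\begin{center}
\begin{tabular}{ll|c}
Passed to the next task & Correction rule & Optimal risk\\ \hline
nothing & & $p$\\
the estimate & symmetric in the coordinates & $p^{1/2}q^{1/2}$\\
the estimate & any function of the residuals & $p^{1/3}q^{2/3}$\\
a posterior distribution & & $q\log(\ee p/q)$
\end{tabular}
\end{center}

Single-step TL with sparse differences is studied by \cite{bastani} and \cite{licaili}. \cite{takada} penalize the $\ell_1$ distance to the previous estimate and apply their method repeatedly in simulations. Upper bounds on the error of cascades of contractive updates are given by \cite{campagne}, and \cite{hedges} shows for ridge regression that the best penalty for the source is usually not the best for transfer. In continual learning, \cite{liwu} quantify the value of storing curvature information for quadratic penalties such as that of \cite{kirkpatrick}. These results concern one transfer step or a specified family of updates. We know of no earlier bound that separates all residual-based updates from unrestricted estimators.

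Lower bounds over all algorithms are known when memory is limited to a given number of bits or a given information capacity \citep{shamir,steinhardt,wen,wu}. They do not apply here, since the estimate consists of $p$ real numbers of unlimited precision. In our problem the information constraint has to be derived from the accuracy of the estimate. We do this with an entropy balance of the kind used for feedback control by \cite{touchette}. Our matching upper bound combines hashing \citep{charikar} with the idea, due to \cite{witsenhausen}, that a controller without memory can send signals through the state it controls. The last row of the table is a benchmark of a familiar type. A logarithmic cost per change is classical in sequential prediction \citep{willems,herbster}, and \cite{gafni} give a recent treatment for tracking a mean.

Section \ref{s:method} defines the model and the two kinds of procedure, and Section \ref{s:theory} states the results. Section \ref{s:reg} extends them to linear regression. Section \ref{s:discussion} discusses consequences and limitations.

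\section{Statistical model}\label{s:method}

A source task is followed by $T$ target tasks. After reducing each sample to its mean and scaling the target noise to one, we observe independent vectors
\[
\bY_0\sim\Normal(\bbeta_0,\bI_p/n_0),\qquad \bY_t=\bbeta_t+\bxi_t,\quad \bxi_t\sim\Normal(\mathbf 0,\bI_p),\quad t=1,\dots,T,
\]
where $n_0\ge1$. Let $\bdelta_t:=\bbeta_t-\bbeta_{t-1}$. For an integer $1\le q\le p$, let $\Theta_q$ be the set of sequences with $\bbeta_0$ arbitrary and $\norm{\bdelta_t}_0\le q$ for all $t$. A procedure computes $\hat\bbeta_t$ from $\bY_0,\dots,\bY_t$, and its risk is
\[
R:=\sup_{\Theta_q}\ \frac1T\sum_{t=1}^T\EX\norm{\hat\bbeta_t-\bbeta_t}^2 .
\]
We write $\epsilon:=q/p$ and $L:=\log(\ee p)$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Passing on the estimate}

A \emph{fine-tuning chain} starts from $\hat\bbeta_0=\bY_0$ and sets
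\begin{equation}\label{eq:chain}
\bZ_t:=\bY_t-\hat\bbeta_{t-1},\qquad \hat\bbeta_t:=\hat\bbeta_{t-1}+h_t(\bZ_t).
\end{equation}
The maps $h_t:\mathbb R^p\to\mathbb R^p$ need only be measurable. They may depend on $(p,q,n_0,T)$ and on a random seed that is shared by all tasks and independent of the data.

An update of $(\hat\bbeta_{t-1},\bY_t)$ has the form \eqref{eq:chain} exactly when it commutes with translations of the parameter space. This matches the premise that nothing is known about $\bbeta_0$. Some such condition is needed to give the question content, since otherwise the whole history could be encoded in the trailing digits of the estimate.

The chain is \emph{symmetric} if, for each value of the seed, every $h_t$ commutes with permutations of the coordinates. Iterating any of the second-stage estimators of \cite{abba} gives a symmetric chain, whether the global scale is fixed, estimated or integrated out. So does thresholding the residuals, or penalizing the $\ell_1$ or $\ell_2$ distance to $\hat\bbeta_{t-1}$.

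We also allow a task to attach a message to its estimate. In a \emph{chain with $B$ extra bits}, task $t$ receives $M_{t-1}\in\{0,1\}^B$, with $M_0$ constant. Both its correction and its message $M_t$ are functions of $(\bZ_t,M_{t-1})$ and the seed. Unless stated otherwise, $B=0$.

\subsection{Passing on the posterior}

For comparison, place a spike-and-slab prior with a flat slab on each $\delta_{tj}$, and update with the square root of the likelihood. Starting from $\rho_{0j}=\Normal(Y_{0j},1/n_0)$, define
\begin{equation}\label{eq:filter}
\rho_{tj}(db)\propto \ee^{-(Y_{tj}-b)^2/4}\,\{\rho_{t-1,j}(db)+\epsilon^{3/2}\,db\},\qquad \hat\beta_{tj}:=\int b\,\rho_{tj}(db).
\end{equation}
This procedure also commutes with translations and permutations. It differs from a symmetric chain only in that task $t$ receives $\rho_{t-1,j}$ and not just its mean.

\section{Theoretical properties}\label{s:theory}

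All results are non-asymptotic, and their proofs are in Appendices A.1 and A.2. Throughout we assume that the chain is long enough for the original source to become outdated:
\begin{itemize}
\item[(A1)] $T\ge (p/q)\log(\ee n_0)$.
\end{itemize}
We begin with the benchmark.

\begin{theorem}\label{thm:bayes}
Every procedure has $R\ge cq\log(\ee p/q)$, even if task $t$ is told $\bbeta_{t-1}$. The procedure \eqref{eq:filter} has $R\le 32q\log(p/q)+53q$.
\end{theorem}

So a long history of small tasks is worth as much as a perfect source, up to a constant. To see why a fine-tuning chain cannot use this history, define the errors before and after the update,
\[
\btheta_t:=\bbeta_t-\hat\bbeta_{t-1},\qquad \be_t:=\bbeta_t-\hat\bbeta_t ,
\]
so that $\btheta_t=\be_{t-1}+\bdelta_t$ and $\bZ_t=\btheta_t+\bxi_t$. Fix the parameter sequence and the seed. Let $S_t:=(\be_t,M_t)$, let $\Phi$ be the $\Normal(\mathbf 0,\bI_p)$ law, and put
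\[
D_t:=D_{\rm KL}\big(P_{S_t,\bZ_t}\,\|\,P_{S_t}\otimes\Phi\big),\qquad W_t:=D_t+\EX\norm{\btheta_t}^2+\EX\norm{\be_t}^2 .
\]
The quantity $D_t$ bounds the mutual information between the residuals of task $t$ and everything that the task passes on.

\begin{lemma}\label{lem:entropy}
Consider a chain with $B$ extra bits, a fixed seed, and a fixed sequence with $\norm{\bdelta_t}^2\le q$ for all $t$. Then
\[
\frac1T\sum_{t=1}^TW_t\le C\Big(\frac1T\sum_{t=1}^T\EX\norm{\be_t}^2+q+B\Big).
\]
\end{lemma}

This lemma leads to our main result.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] Every fine-tuning chain has $R\ge c\,p^{1/3}q^{2/3}$. More generally, every chain with $B$ extra bits satisfies
\begin{equation}\label{eq:main}
R^2(R+B)\ge c\,pq^2 .
\end{equation}
\item[(b)] There is a fine-tuning chain, with $B=0$, for which $R\le Cp^{1/3}q^{2/3}L^5$.
\item[(c)] There is a chain with $B\le CpL^2$ extra bits for which $R\le CqL^3$.
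\end{itemize}
\end{theorem}

The exponent arises as follows. By Lemma \ref{lem:entropy}, the estimate retains about $R/p$ nats per coordinate from each task. A change of unit size therefore moves the law of the estimate by about $\sqrt{R/p}$ in total variation per task, and it stays uncorrected for about $\sqrt{p/R}$ tasks. Each task brings $q$ new changes, so $R\gtrsim q\sqrt{p/R}$.

Inequality \eqref{eq:main} also shows what kind of uncertainty must be passed on. Variances that depend only on sample sizes, as in the Kalman filter, are already covered by $B=0$. A message of up to $p^{1/3}q^{2/3}$ bits leaves the rate unchanged. Attaining the benchmark requires $B\gtrsim p/\log^2(\ee p/q)$ when $p/q$ is large. By part (c), the necessary message length is $p$ up to logarithmic factors.

The chain in part (b) assigns different roles to different coordinates. Shrinkage estimators in common use do not, and they obey a stronger constraint.

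\begin{lemma}\label{lem:move}
For a symmetric chain, let $\bv_t$ be the correction $h_t(\bZ_t)$ with the average of its entries subtracted from each entry. For every fixed sequence and seed, $\EX\norm{\bv_t}_1\le 3W_t$.
\end{lemma}

Thus the $\ell_1$ size of the corrections is bounded on average by the \emph{squared} error. A typical coordinate can move by only about $R/p$ per task, which gives the next result.

\begin{theorem}\label{thm:sym}
Every symmetric fine-tuning chain has $R\ge c\sqrt{pq}/\log(\ee p/q)$. Conversely, let $\gamma^2=\epsilon\log(\ee/\epsilon)$ and $\lambda^2=8\log(\ee/\epsilon)$. The chain that applies
\begin{equation}\label{eq:lava}
h(z)=\gamma z+(1-\gamma)\sign(z)(|z|-\lambda)_+
\end{equation}
to each coordinate has $R\le C\sqrt{pq\log(\ee p/q)}$.
\end{theorem}

Rule \eqref{eq:lava} is the lava estimator of \cite{lava}, which was designed for signals that are sparse plus dense. Here every $\bdelta_t$ is exactly sparse, and the linear part serves to remove errors inherited from earlier tasks. For $q=1$, Theorems \ref{thm:bayes} and \ref{thm:sym} show that an iterated horseshoe estimator has risk at least $c\sqrt p/L$ however it is tuned, while \eqref{eq:filter} has risk at most $CL$.

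\section{Linear regression}\label{s:reg}

Refitting the last layer of a neural network under squared loss is a regression problem. Suppose that task $t$ has a fixed design $\bX_t$ and responses $\bY_t\sim\Normal(\bX_t\bbeta_t,\sigma^2\bI)$, where $\bX_t^{\rm T}\bX_t\preceq\nu\bI_p$. Suppose that the source supplies $\hat\bbeta_0\sim\Normal(\bbeta_0,\sigma^2\bm\Sigma_0)$, where $(\nu n_0)^{-1}\bI_p\preceq\bm\Sigma_0\preceq\nu^{-1}\bI_p$. A fine-tuning chain now lets $\hat\bbeta_t-\hat\bbeta_{t-1}$ be any function of $\bY_t-\bX_t\hat\bbeta_{t-1}$, the seed, and \emph{all} of the designs. This covers gradient methods for the squared loss started at $\hat\bbeta_{t-1}$. It also covers penalties on $\bbeta-\hat\bbeta_{t-1}$ built from the Hessians of earlier tasks.

\begin{corollary}\label{cor:reg}
Every fine-tuning chain in this model has $R\ge c(\sigma^2/\nu)p^{1/3}q^{2/3}$. If also $\bX_t^{\rm T}\bX_t\succeq\nu'\bI_p$ for all $t$, with $\nu'>0$, then some fine-tuning chain has $R\le C(\sigma^2/\nu')p^{1/3}q^{2/3}L^5$, and some unrestricted procedure has $R\le C(\sigma^2/\nu')q\log(\ee p/q)$.
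\end{corollary}

\section{Discussion}\label{s:discussion}

For one transfer from an abundant source, shrinking the residuals of the source estimate is rate-optimal. Along a chain of tasks, no rule of that form is within a subpolynomial factor of optimal. The obstacle is a change too small for any one task to detect. Evidence for it has to accumulate across tasks, and an estimate that stays accurate has little room to store that evidence. This gives a frequentist reason to pass on a posterior distribution even when only point estimates are wanted.

The results have several limitations. The logarithmic factors in Theorems \ref{thm:main} and \ref{thm:sym} do not match, and the upper bounds use the value of $q$. Updates that also shrink toward a fixed origin fall outside \eqref{eq:chain}. We do not claim that \eqref{eq:main} is sharp for $p^{1/3}q^{2/3}\ll B\ll p$, or that Corollary \ref{cor:reg} is sharp for singular designs. Finally, the chain in Theorem \ref{thm:main}(b) is meant to identify the exponent. For applications, \eqref{eq:filter} and \eqref{eq:lava} are the natural candidates, and we have not evaluated them numerically.

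\section*{Appendix A.1: Proofs}

In the lower bounds we may assume that $R<\infty$, and we take $\bbeta_0=\mathbf 0$. We fix $q$ disjoint blocks of $N:=\lfloor p/q\rfloor\ge p/(2q)$ coordinates each, and write $\bu_j$ for the $j$th unit vector.

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
For the lower bound, draw the restriction of $\bdelta_t$ to each block uniformly from the $N+1$ points $\mathbf 0$ and $c\sqrt{\log(N+1)}\,\bu_j$, independently over blocks and tasks. Given $\bbeta_{t-1}$, the past is irrelevant. For small $c$, the standard testing bounds of Fano and Le Cam \citep[Chapter 2]{tsybakov} show that the Bayes risk in each block is at least a constant times $\log(N+1)$.

For the upper bound we use the risk identity of \cite{leung}. Fix a coordinate and drop its index. Let $\kappa_t$ be the normalizing constant in \eqref{eq:filter}, and let $A_t:=\int(Y_t-b)^2\rho_t(db)$. By Jensen's inequality,
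\[
\ee^{(1/4-\epsilon/8)A_t}\le\frac1{\kappa_t}\int \ee^{-\epsilon(Y_t-b)^2/8}\{\rho_{t-1}(db)+\epsilon^{3/2}db\}\le\frac{1+6\epsilon}{\kappa_t}.
\]
Suppose that $\beta_1,\dots,\beta_T$ consists of $s$ constant segments, of lengths $T_1,\dots,T_s$. Expanding the recursion writes $\prod_t\kappa_t$ as a sum over the sets of times at which the slab is used. Keeping only the set of starting times of the segments gives
\[
\prod_t\kappa_t\ge\epsilon^{3s/2}\prod_{i=1}^sT_i^{-1/2}\,\exp\Big(-\frac14\sum_t\xi_t^2\Big).
\]
Since $\log T_i\le\log(1/\epsilon)+\epsilon T_i$, the two displays give
\[
(1-\epsilon/2)\sum_t\EX A_t\le T+8s\log(1/\epsilon)+26\epsilon T .
\]
The derivative of $\hat\beta_t$ in $Y_t$ is half the variance of $\rho_t$, which is integrable by the last bound. Stein's identity therefore gives $\EX(\hat\beta_t-\beta_t)^2=\EX A_t-1$. The total risk of the coordinate is thus at most $16s\log(1/\epsilon)+53\epsilon T$. The values of $s$ sum over coordinates to at most $p+qT\le2qT$, and the result follows.
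\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Assume that the right side is finite. Let $H$ denote entropy with respect to Lebesgue measure for vectors and counting measure for messages. For each value of $M_{t-1}$, the two maps
\[
(\be_{t-1},\bxi_t)\longmapsto(\be_{t-1},\bZ_t)\longmapsto(\be_t,\bZ_t)
\]
each add to one argument a measurable function of the other. They are bijections, and they preserve Lebesgue measure by Fubini's theorem. Hence $H(\be_t,\bZ_t,M_{t-1})=H(S_{t-1})+H(\bxi_t)$. Appending $M_t$, a function of $(\bZ_t,M_{t-1})$, does not change the entropy. Removing $M_{t-1}$ then lowers it by at most $B\log2$. So
\[
H(S_t,\bZ_t)\ge H(S_{t-1})+H(\bxi_t)-B\log2 .
\]
Second moments bound all of these entropies from above. By induction from $H(S_0)=\frac p2\log(2\pi\ee/n_0)$, the densities exist and the entropies are finite.

The cross-entropy of $\bZ_t$ relative to $\Phi$ is $H(\bxi_t)+\frac12\EX\norm{\btheta_t}^2$. Therefore
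\begin{align*}
D_t&=H(S_t)-H(S_t,\bZ_t)+H(\bxi_t)+\tfrac12\EX\norm{\btheta_t}^2\\
&\le H(S_t)-H(S_{t-1})+B\log2+\tfrac12\EX\norm{\btheta_t}^2 .
\end{align*}
The entropies telescope. By the Gaussian maximum entropy bound and $\log x\le x$,
\[
H(S_T)-H(S_0)\le\tfrac p2\log n_0+\tfrac12\EX\norm{\be_T}^2+B\log2 .
\]
Finally, $\EX\norm{\btheta_t}^2\le2\EX\norm{\be_{t-1}}^2+2q$, and (A1) gives $p\log n_0\le qT$ and $\EX\norm{\be_0}^2\le qT$.
\end{proof}

Theorem \ref{thm:bayes} gives $q\le CR$. So for any prior on sequences in $\Theta_q$ whose changes have size at most one, averaging Lemma \ref{lem:entropy} over the prior and the seed gives
\begin{equation}\label{eq:Wbar}
\frac1T\sum_t\EX W_t\le \overline W:=C(R+B).
\end{equation}
We take the constant large enough that $\overline W\ge q$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
\emph{Step 1: the effect of a change on one update.} Fix the sequence and the seed. Then $(\hat\bbeta_t,M_t)$ is a Markov chain, and it is a fixed translate of $S_t$. Let $\mu_t$ be its law and $Q_t$ its transition kernel. Let $Q_t^j$ be the kernel obtained when $\bbeta_t$ is replaced by $\bbeta_t+\bu_j$, and define the total variation distance $\eta_{tj}:=\TV(\mu_{t-1}Q_t^j,\mu_{t-1}Q_t)$. We claim that
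\begin{equation}\label{eq:eta}
\sum_{j=1}^p\eta_{tj}^2\le4W_t .
\end{equation}

The inequality of \cite{talagrand} states that any law $P$ on $\mathbb R^p$ can be coupled with $\Phi$ at mean squared distance at most $2D_{\rm KL}(P\|\Phi)$. Apply it to the law of $\bZ_t$ given $S_t$. On an enlarged probability space we obtain $\bxi'\sim\Phi$, independent of $S_t$, with $\EX\norm{\bZ_t-\bxi'}^2\le2D_t$. It follows that
\[
\EX\norm{\bxi_t-\bxi'}^2\le4D_t+2\EX\norm{\btheta_t}^2\le4W_t .
\]
Let $f(x)=\ee^{x-1/2}$. The density of $\mu_{t-1}Q_t^j$ with respect to $\mu_t$ is $\EX[f(\xi_{tj})\mid S_t]$, whereas $\EX[f(\xi_j')\mid S_t]=1$. We have $|f(x)-f(y)|\le|x-y|\{f(x)+f(y)\}/2$, and $f$ has second moment $\ee$ under the standard normal law. By the Cauchy--Schwarz inequality,
\[
\eta_{tj}\le\tfrac12\EX|f(\xi_{tj})-f(\xi'_j)|\le\tfrac12\sqrt{\ee}\,\{\EX(\xi_{tj}-\xi'_j)^2\}^{1/2}.
\]
This proves \eqref{eq:eta}.

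\emph{Step 2: the effect of a lasting change.} Let $\mu'_t$ be the law of the chain when $\bu_j$ is added to $\bbeta_s,\bbeta_{s+1},\dots$. Markov kernels contract total variation, so $\TV(\mu'_t,\mu_t)\le\TV(\mu'_{t-1},\mu_{t-1})+\eta_{tj}$ for $t\ge s$. Hence
\begin{equation}\label{eq:hybrid}
\TV(\mu'_t,\mu_t)\le\sum_{r=s}^t\eta_{rj}.
\end{equation}
Every term on the right is computed under the sequence \emph{without} the change.

\emph{Step 3: many changes.} For each task $s$ and block $b$, draw $J_{sb}$ uniformly from the block and $U_{sb}$ uniformly from $\{0,1\}$, all independently. Set $\bdelta_s=\sum_bU_{sb}\bu_{J_{sb}}$. Let $1\le k\le\min(N/4,T/2)$ and $t\ge k$. For $t-k<s\le t$, let $F_{sbt}$ be the event that $J_{sb}\ne J_{s'b}$ for every other $s'\in(t-k,t]$. This event has probability at least $3/4$, and
\[
\norm{\be_t}^2\ge\sum_{s=t-k+1}^t\sum_{b=1}^q1_{F_{sbt}}\,e_{t,J_{sb}}^2 .
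\]
Condition on the seed and on all of the prior variables except $U_{sb}$. Since $x^2+(x-1)^2\ge1/2$, inequality \eqref{eq:hybrid} shows that the conditional mean of $e_{t,J_{sb}}^2$ is at least $\frac14(1-\sum_{r=s}^t\eta^0_{r,J_{sb}})$, where $\eta^0$ is computed with $U_{sb}=0$. With $U_{sb}=0$ the sequence does not depend on $J_{sb}$, so
\[
\EX\eta^0_{r,J_{sb}}=\frac1N\sum_{j\in\text{block }b}\EX[\eta_{rj}\mid U_{sb}=0]\le\frac2N\sum_{j\in\text{block }b}\EX\eta_{rj}.
\]
By \eqref{eq:eta}, the sum of the right side over $b$ is at most $4(q\,\EX W_r/N)^{1/2}\le6q(\EX W_r/p)^{1/2}$. Now sum over $s$ and over $t=k,\dots,T$. Each $r$ occurs for at most $k^2$ pairs $(s,t)$, so \eqref{eq:Wbar} gives
\[
R\ge\frac{qk}4\Big(\frac38-6k\sqrt{\overline W/p}\Big).
\]
Take $k=\lfloor(p/\overline W)^{1/2}/32\rfloor$, which is at most $\min(N/4,T/2)$ because $\overline W\ge q$. If $k\ge1$, we obtain $R\ge cq(p/\overline W)^{1/2}$. If $k=0$, the same bound follows from $R\ge cq$. Squaring gives \eqref{eq:main}.
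\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:move}]
Drop the index $t$, and assume $p\ge2$ and $W<\infty$. Fix $\lfloor p/2\rfloor$ disjoint pairs $(j,l)$ of coordinates, and define
\[
F(\bx,\bz):=\sum_{(j,l)}\sign\{h_j(\bz)-h_l(\bz)\}\,(x_j-x_l).
\]
Exchanging $z_j$ and $z_l$ preserves $\Phi$. By symmetry of $h$, it reverses the sign attached to $(j,l)$ and leaves the other signs unchanged. Averaging over all such exchanges gives
\[
\int\ee^{\pm F(\bx,\bz)}\Phi(d\bz)\le\prod_{(j,l)}\cosh(x_j-x_l)\le\ee^{\norm{\bx}^2}.
\]
Apply the inequality $\EX_Pg\le D_{\rm KL}(P\|P')+\log\EX_{P'}\ee^g$ with $g=\pm F-\norm{\bx}^2$. Since $D_{\rm KL}(P_{\btheta,\bZ}\|P_{\btheta}\otimes\Phi)=\frac12\EX\norm{\btheta}^2$, we get
\[
\EX F(\btheta,\bZ)\le\tfrac32\EX\norm{\btheta}^2,\qquad -\EX F(\be,\bZ)\le D+\EX\norm{\be}^2 .
\]
Because $\btheta-\be=h(\bZ)$, adding these gives $\EX\sum_{(j,l)}|h_j(\bZ)-h_l(\bZ)|\le\frac32W$. Now average over the choice of pairs, and use $\norm{\bv}_1\le p^{-1}\sum_{j\ne l}|h_j(\bZ)-h_l(\bZ)|$ and $p-1\le2\lfloor p/2\rfloor$.
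\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Let $a:=\{2\log(\ee/\epsilon)\}^{-1/2}$. A tilde denotes subtraction of the average entry of a vector, so that $\tilde\be_t=\tilde\btheta_t-\bv_t$. Put $\psi_{tj}:=\min(|v_{tj}|/a,1)$, which is a function of $\bZ_t$ once the seed is fixed.

\emph{Step 1: the corrections cannot single out small errors.} Write $\EX_{\btheta}$ for expectation under $\bZ_t\sim\Normal(\btheta,\bI_p)$. Suppose that $|\tilde\theta_j|,|\tilde\theta_l|\le2a$, and let $\btheta'$ be $\btheta$ with these two entries exchanged. Then $d:=\norm{\btheta-\btheta'}\le6a$. Under $\btheta'$, the likelihood ratio of $\btheta'$ to $\btheta$ is $\exp(dG+d^2/2)$ with $G$ standard normal. It is at most $\ee^{24}$ outside the event $G>1/a$, which has probability at most $\epsilon$. By symmetry,
\[
\EX_{\btheta}\psi_{tj}=\EX_{\btheta'}\psi_{tl}\le \ee^{24}\,\EX_{\btheta}\psi_{tl}+\epsilon .
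\]
If at least $p/2$ indices $l$ have $|\tilde\theta_l|\le2a$, average this bound over them. Otherwise $\norm{\btheta}^2\ge2pa^2$, and we use $\psi_{tj}\le1$. Integrating over $\btheta_t$ and applying Lemma \ref{lem:move}, we find for every fixed sequence, seed and $j$ that
\begin{equation}\label{eq:local}
\EX\big[1\{|\tilde\theta_{tj}|\le2a\}\,\psi_{tj}\big]\le\frac{CW_t}{pa^2}+\epsilon .
\end{equation}

\emph{Step 2: most changes persist.} Let $\bdelta_s=a\sum_b\bu_{J_{sb}}$, with $J_{sb}$ as before, and let $1\le k\le1/(8\epsilon)$. For $s\le T-k+1$ and $j=J_{sb}$, call $(s,b)$ \emph{persistent} if
\begin{itemize}
\item[(i)] $J_{s'b}\ne j$ for $s<s'<s+k$;
\item[(ii)] $|\tilde e_{s-1,j}|\le a/8$;
\item[(iii)] $\sum_{t=s}^{s+k-1}1\{|\tilde\theta_{tj}|\le2a\}\,\psi_{tj}\le1/8$.
\end{itemize}
In that case $\tilde\delta_{tj}=a1\{t=s\}-a\epsilon$ for $s\le t<s+k$. Induction on $t$ then shows that $\tilde\theta_{tj}$ and $\tilde e_{tj}$ stay within $3a/8$ of $a$ over this range. By (i), persistent pairs with overlapping ranges occupy different coordinates. So each persistent pair contributes at least $ka^2/4$ to $\sum_t\norm{\tilde\be_t}^2\le\sum_t\norm{\be_t}^2$.

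Condition (i) fails with probability at most $2k\epsilon$. Since $J_{sb}$ is independent of $\be_{s-1}$, the probability that (ii) fails, averaged over $b$, is at most $128\,\EX\norm{\be_{s-1}}^2/(pa^2)$. For (iii) we use Markov's inequality and \eqref{eq:local}. By \eqref{eq:Wbar} and $q\le CR$, the expected fraction of pairs that are not persistent is at most $C_*kR/(pa^2)$, for a universal $C_*$.

Take $k=\lfloor pa^2/(2C_*R)\rfloor$. Since $R\ge cq$, we may enlarge $C_*$ so that $k\le1/(8\epsilon)\le T/8$. If $k\ge1$, the expected number of persistent pairs is at least $qT/4$, and $R\ge qka^2/16\ge cpqa^4/R$. If $k=0$, then $R\ge cpa^2$. In both cases $R\ge ca^2\sqrt{pq}$.

\emph{Step 3: the upper bound.} Note that $\epsilon\le\gamma\le1$. The risk $r(\theta)$ of soft thresholding satisfies $r(\theta)\le\min\{r(0)+\theta^2,1+\lambda^2\}$ \citep{dj}, and $r(0)\le\ee^{-\lambda^2/2}\le\gamma^2$. Also
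\[
P(|\theta+\xi|>\lambda)\le\ee^{-\lambda^2/8}+4\theta^2/\lambda^2\le\gamma+\theta^2/2 .
\]
By Stein's identity, the risk of \eqref{eq:lava} at $\theta$ is
\[
\gamma^2+(1-\gamma)^2r(\theta)+2\gamma(1-\gamma)P(|\theta+\xi|>\lambda)\le(1-\gamma)\theta^2+4\gamma^2 .
\]
By convexity it is also at most $1+\lambda^2$. Using the first bound where $\delta_{tj}=0$ and the second elsewhere gives
\[
\EX\norm{\be_t}^2\le(1-\gamma)\EX\norm{\be_{t-1}}^2+4p\gamma^2+q(1+\lambda^2).
\]
Summing over $t$ gives $R\le4p\gamma+q(2+\lambda^2)/\gamma$, which is of the stated order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Rescale so that $\sigma=\nu=1$. Given $\bY'_t\sim\Normal(\bbeta_t,\bI_p)$ and an independent standard normal vector $\bm\zeta_t$, the vector $\bX_t\bY'_t+(\bI-\bX_t\bX_t^{\rm T})^{1/2}\bm\zeta_t$ has the law of $\bY_t$. Its residual is a function of $\bY'_t-\hat\bbeta_{t-1}$ and $\bm\zeta_t$. Including the $\bm\zeta_t$ in the seed turns a regression chain into a chain \eqref{eq:chain} with the same risk. The proof of Theorem \ref{thm:main}(a) uses the source only through $H(\be_0)\ge\frac p2\log(2\pi\ee/n_0)$ and $\EX\norm{\be_0}^2\le p$, and both hold here.

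For the upper bounds, add independent noise to each least squares estimate so that its covariance becomes $(\sigma^2/\nu')\bI_p$. Its difference from $\hat\bbeta_{t-1}$ is a function of the residuals and the seed. Now apply Theorems \ref{thm:bayes} and \ref{thm:main}(b), whose upper bounds do not use the accuracy of the source.
\end{proof}

\section*{Appendix A.2: Computational details}

We construct the chains of Theorem \ref{thm:main}(b) and (c) and bound their risks. In (b), a few coordinates of the estimate serve as memory cells. A cell adds up the residuals of $m$ other coordinates over many tasks, at an amplitude so small that its own accuracy barely suffers. It then amplifies its own error until a single task can read the sum.

We specify each rule through the residual after the update, $\mathbf V_t:=\bY_t-\hat\bbeta_t$. Thus $h_t=\bZ_t-\mathbf V_t$ and $\be_t=\mathbf V_t-\bxi_t$. Let $[z]_K$ be the truncation of $z$ to $[-K,K]$, and let $\Lambda:=C_1L$ with $C_1$ large. Both chains restart every $T_0\le p/q$ tasks. By (A1) it suffices to bound the average risk over one complete period, in which we number the tasks $t=1,\dots,T_0$.

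\subsection*{Correcting one coordinate from reports}

Fix an integer $m\ge1$. The \emph{scales} are the integers $i\ge1$ with $2\ell_i\le T_0$, where
\[
\ell_i:=16^im,\qquad a_i:=4^{-i}\Lambda=\Lambda\sqrt{m/\ell_i}.
\]
There are at most $L$ scales. Scale $i$ divides the period into consecutive \emph{cycles} of length $2\ell_i$, the last possibly incomplete. The second half of a cycle is its \emph{window}. At the end of each complete cycle, the coordinate receives a \emph{report} $\hat x_{ti}$, defined later. An \emph{ordinary} coordinate uses the rule
\[
V_t=(1-1/t)[Z_t]_{2\Lambda}-c_t,\qquad c_t:=\sum_{i:\,2\ell_i\mid t}a_i\sign(\hat x_{ti})\,1\{|\hat x_{ti}|>4a_i\}.
\]
We say that scale $i$ \emph{fires} when its term in $c_t$ is nonzero.

Let $\bar\xi_t:=t^{-1}\sum_{s\le t}\xi_s$. The variables $w_t:=\xi_t-\bar\xi_{t-1}$, $t\ge2$, are independent centered normals with variance at most 2. Put $x_1:=0$ and $x_t:=[Z_t]_{2\Lambda}-w_t$ for $t\ge2$. Substitution gives
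\begin{equation}\label{eq:ord}
e_t=(1-1/t)x_t-c_t-\bar\xi_t,\qquad x_{t+1}=\Pi_{t+1}\{(1-1/t)x_t-c_t+\delta_{t+1}\},
\end{equation}
where $\Pi_t$ is the projection onto $[-2\Lambda-w_t,\,2\Lambda-w_t]$. A report at scale $i$ is \emph{accurate} if it is within $a_i$ of the mean of $x$ over its window.

\begin{lemma}\label{lem:track}
Suppose that $|w_t|\le\Lambda$ for all $t$. Then $|x_t|\le3\Lambda$. Also, $x_t=0$ if the coordinate has not yet changed in the period and all earlier reports were accurate. If all reports are accurate and the coordinate changes $s$ times in the period, then $\sum_t(x_t^2+c_t^2)\le Cs\Lambda^2mL$.
\end{lemma}

\begin{proof}
The range of $\Pi_t$ contains $[-\Lambda,\Lambda]$ and lies in $[-3\Lambda,3\Lambda]$. With an accurate report, scale $i$ can fire only if the window mean exceeds $3a_i$ in magnitude, and it must fire if that magnitude exceeds $5a_i$. When it fires, it has the sign of the mean. The first two assertions now follow from \eqref{eq:ord}.

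Define the \emph{age} of a time to be the number of tasks since the most recent change. We show by induction on $i$ that
\begin{equation}\label{eq:age}
|x_t|\le7a_i\quad\text{whenever the age of $t$ is at least }80\ell_i .
\end{equation}
For $i=0$, with $\ell_0=m$ and $a_0=\Lambda$, this is immediate. Assume it for $i-1$, and consider a cycle of scale $i$ throughout which the age is at least $80\ell_{i-1}$. No scale $i'\le i-2$ fires in this cycle, since $7a_{i-1}<3a_{i'}$.

Suppose that scale $i-1\ge1$ fires at a time $t'$ in the cycle. No correction occurs earlier in its window, so $x$ keeps its sign there and $|x|$ does not increase. The first value in the window therefore exceeds $3a_{i-1}$ in magnitude. The factors $1-1/t$ over the window have product $(t'-\ell_{i-1})/t'\ge1/2$. A projection never takes a magnitude below $\Lambda$, and $\Lambda>3a_{i-1}$. Hence $(1-1/t')|x_{t'}|\ge\frac32a_{i-1}$, and the firing moves $x$ toward zero without crossing it.

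It follows that $x$ keeps its sign over the whole cycle, and that $|x|$ does not increase. Let $t$ be the last time of a complete such cycle, and suppose that no change occurs at $t+1$. The scales above $i$ contribute at most $a_i/3$ to $|c_t|$. If $|x_t|>5a_i$, then scale $i$ fires with the sign of $x_t$, and $|x_{t+1}|\le|x_t|-\frac23a_i$. Otherwise $|x_{t+1}|\le5a_i+\frac43a_i<7a_i$. Starting from at most $7a_{i-1}=28a_i$, the magnitude is therefore at most $7a_i$ after 32 cycles, and it remains so until the next change. Since $80\ell_{i-1}+2\ell_i+64\ell_i<80\ell_i$, this proves \eqref{eq:age}.

By \eqref{eq:age}, $x_t^2\le C\Lambda^2m/(\tau+1)$ at age $\tau$. Summing over ages bounds $\sum_tx_t^2$. If $i$ is the smallest scale that fires at time $t$, then $c_t^2\le(4a_i/3)^2$, which is at most the mean of $x^2$ over that window. The windows of one scale are disjoint, so $\sum_tc_t^2\le\sum_i\ell_i^{-1}\sum_tx_t^2\le\sum_tx_t^2$.
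\end{proof}

\subsection*{Reports stored in a message}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Take $m=1$ and $T_0=\lfloor p/q\rfloor$, and let every coordinate be ordinary. For each coordinate and scale, the message holds the running sum over the current window of the values $[Z_t]_{2\Lambda}$, each rounded to a multiple of $1/p$. This takes at most $CpL^2$ bits. The report is the completed sum divided by $\ell_i$.

With probability at least $1-Cp^{-4}$, all $|w_{tj}|\le\Lambda$, all $|\bar\xi_{tj}|\le\Lambda/\sqrt t$, and all window means of $w$ at scale $i$ are at most $a_i/2$ in magnitude. On this event the reports are accurate. By \eqref{eq:ord} and Lemma \ref{lem:track}, the loss over the period is then at most $C\Lambda^2L(qT_0+p)\le CqT_0L^3$. Since $|e_{tj}|\le3\Lambda+|\xi_{tj}|$ always, the complementary event adds at most $C$ to the risk of each task.
\end{proof}

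\subsection*{Reports stored in the estimate}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $m=\lceil(p/q)^{1/3}\rceil$, so that $p\le qm^3\le8p$. We show that $R\le CqmL^5$. Let $K$ be the smallest odd integer above $C_0L$, with $C_0$ large, and let $C_2$ be large in terms of $C_0$. If $m<C_2L^2$, the chain $\hat\bbeta_t=\bY_t$ has $R=p\le CqmL^4$. Otherwise, set $T_0=\lfloor m^2/800\rfloor$ and $n=\lceil p/m\rceil$. The set $\mathcal A$ of coordinates that change in a given period then has $|\mathcal A|\le qT_0\le n/100$.

\emph{Step 1: the rule.} For each scale $i$, repetition $g\le K$ and label $b\le n$, the seed selects a coordinate to be \emph{cell} $(i,g,b)$. The cells are drawn uniformly without replacement, which is possible because $LKn\le p/2$. All other coordinates are ordinary. The seed also draws independent uniform labels $\phi_g(j)\in\{1,\dots,n\}$. \emph{Bucket} $(g,b)$ consists of the ordinary $j$ with $\phi_g(j)=b$.

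Consider cell $(i,g,b)$, and write $\ell=\ell_i$ and $\Gamma_v:=(\ell+1-v)^{-1/2}$ for $0\le v\le\ell$. At step $u=1,\dots,\ell$ of each cycle, the cell clears itself by using $V=[(1-1/u)Z]_{2\Lambda}$, where $Z$ is its own residual. At step $v=1,\dots,\ell$ of the window, it uses
\begin{equation}\label{eq:cell}
V=\Big[\frac{\Gamma_v}{\Gamma_{v-1}}Z+\frac{\Gamma_v}{\sqrt{\ell m}}\sum_{j\in\text{bucket }(g,b)}[Z_{tj}]_{2\Lambda}\Big]_{2\Lambda\sqrt\ell\,\Gamma_v}.
\end{equation}
At the end of the cycle, the report for an ordinary $j$ is the median over $g$ of $\sqrt{m/\ell}\,V$ at the cells $(i,g,\phi_g(j))$. Everything used at time $t$ is a function of $t$, $\bZ_t$ and the seed, so this is a chain of the form \eqref{eq:chain}.

\emph{Step 2: the error of a cell.} Take a cell outside $\mathcal A$, and ignore its outer truncations for the moment. While it clears itself, its error is minus the running mean of its noise over the cycle. Let $e^{(0)}$ be the error when clearing ends, and let $e^{(v)}$ and $\xi^{(v)}$ be the error and the noise at step $v$ of the window. Since $Z=e^{(v-1)}+\xi^{(v)}$, rule \eqref{eq:cell} gives
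\[
\frac{e^{(v)}}{\Gamma_v}=\frac{e^{(v-1)}}{\Gamma_{v-1}}+\Big(\frac1{\Gamma_{v-1}}-\frac1{\Gamma_v}\Big)\xi^{(v)}+\frac1{\sqrt{\ell m}}\sum_{j\in\text{bucket}}(w_{tj}+x_{tj}).
\]
Therefore
\begin{equation}\label{eq:cellerr}
e^{(v)}=\Gamma_v(\zeta_v+X_v),\qquad X_v:=\frac1{\sqrt{\ell m}}\sum x_{tj},
\end{equation}
where the sum runs over the bucket and the first $v$ times of the window. The term $\zeta_v$ is a linear function of the noise, so it is centered normal given the seed. We have $0\le\Gamma_{v-1}^{-1}-\Gamma_v^{-1}\le\Gamma_v/2$ and $\sum_{v\ge1}\Gamma_v^2\le L$. If the bucket has at most $2m$ members, the variance of $\zeta_v$ is thus at most $2+L/4+4$.

\emph{Step 3: the good event.} Call repetition $g$ \emph{clean} for $(j,i)$ if cell $(i,g,\phi_g(j))$ is outside $\mathcal A$ and its bucket contains no member of $\mathcal A\setminus\{j\}$. Given the cells and the labels of the other coordinates, the repetitions fail to be clean independently, each with probability at most $2|\mathcal A|/n\le1/50$. The size of a bucket is binomial with mean at most $m$. The number of its members in $\mathcal A$ is binomial with mean at most $1/100$. Recall that $m\ge C_2L^2$. Chernoff, Gaussian tail and union bounds show that, with probability at least $1-Cp^{-4}$:
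\begin{itemize}
\item[(G1)] every bucket has at most $2m$ members, of which at most $\sqrt m/3$ are in $\mathcal A$;
\item[(G2)] for every ordinary $j$ and every scale $i$, most repetitions are clean;
\item[(G3)] all $|\xi_{tj}|$ and $|\zeta_v|$ are at most $\Lambda/2$, and every running mean of $u$ noise terms used above is at most $\Lambda/(2\sqrt u)$ in magnitude.
\end{itemize}
In particular, $|w_{tj}|\le\Lambda$.

On this event we show by induction on time that all reports are accurate, and that no outer truncation acts on a cell outside $\mathcal A$. During clearing, the second claim follows from (G3). If the earlier reports were accurate, Lemma \ref{lem:track} gives $x_{tj}=0$ up to the present time for all ordinary $j\notin\mathcal A$. Then (G1) gives $|X_v|\le\Lambda\sqrt\ell$. As $\sqrt\ell\,\Gamma_v\ge1$, the untruncated value in \eqref{eq:cell} satisfies
\[
|e^{(v)}+\xi^{(v)}|\le\Gamma_v(\Lambda/2+\Lambda\sqrt\ell)+\Lambda/2\le2\Lambda\sqrt\ell\,\Gamma_v .
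\]
So \eqref{eq:cellerr} is valid. At $v=\ell$ we have $\Gamma_\ell=1$ and $V=X_\ell+\zeta_\ell+\xi^{(\ell)}$. For a clean repetition, $\sqrt{m/\ell}\,X_\ell$ is the window mean of $x_{tj}$, and $\sqrt{m/\ell}\,|\zeta_\ell+\xi^{(\ell)}|\le a_i$. By (G2) the median is accurate, which completes the induction.

\emph{Step 4: the loss over a period.} On the good event, Lemma \ref{lem:track} gives
\[
\mathcal Q:=\sum_{t}\sum_{j\text{ ordinary}}(x_{tj}^2+c_{tj}^2)\le CqmT_0L^3 .
\]
By \eqref{eq:ord}, the ordinary coordinates have total loss at most $C(\mathcal Q+pL^3)$.

In one cycle, a cell outside $\mathcal A$ has loss at most $CL(\Lambda^2+\max_vX_v^2)$. By (G1) and the Cauchy--Schwarz inequality, $X_v^2\le m^{-1/2}\sum x_{tj}^2$, with the sum over its bucket and window. Each $x_{tj}$ enters at most $LK$ such sums. The number of cycles, counted over all cells, is at most $Kn\sum_iT_0/\ell_i\le CLpT_0/m^2$. Since $m^{-1/2}\le1/L$, these cells have total loss at most $C(L^4pT_0/m^2+L^2\mathcal Q)$.

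By truncation and (G3), a cell in $\mathcal A$ has error at most $3\Lambda$ during clearing and at most $3\Lambda\sqrt\ell\,\Gamma_v$ in the window. Its loss over the period is at most $CL^3T_0$. The cells are placed at random, so the expected number of them in $\mathcal A$ is at most $|\mathcal A|LKn/p\le CL^2p/m^2$.

We have $p/m^2\le qm$ and $p\le CqmT_0$, so the three contributions have expected sum at most $CqmT_0L^5$. Finally, $|e_{tj}|\le3\Lambda\sqrt{T_0}+|\xi_{tj}|$ always. The complement of the good event therefore adds at most $C$ to the risk of each task, and $R\le CqmL^5$.
\end{proof}

\end{document}
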